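\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\QEDA}{\hfill\ensuremath{\square}}

\title{A short proof of the regret and violation bounds\\ for online distributed mixed equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Lu, Wang and Zhu bounded the dynamic regret and the constraint violation of a distributed primal-dual algorithm for mixed equilibrium problems with time-varying coupled constraints. This paper gives a short, self-contained proof of their bounds, for the same algorithm and under the same assumptions. The primal and dual updates are treated as one mirror step, so a single disagreement estimate and a single energy inequality suffice. The energy inequality controls both the regret and the sum of the squared multipliers, and the violation is then read off from the dual recursion. One further exponential moment estimate gives the high probability bounds for stochastic gradients. We also show by an example that the regret bound, as originally printed, omits an initialization term. This term is needed when the dual step size decays faster than $t^{-1/2}$ and the solution never moves.
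\end{abstract}

\section{Introduction}

An equilibrium problem asks for a feasible point $x^*$ with $f(x^*,y)\ge0$ for every feasible $y$. Convex programs and variational inequalities both have this form. In a mixed equilibrium problem (MEP), the bifunction $f$ is a sum, and its summands may belong to different agents of a network. Xu, Lu, Wang and Zhu \cite{XLWZ} studied the online case, in which the bifunctions and a coupled inequality constraint change at every round. They proposed a primal-dual mirror descent algorithm and bounded its dynamic regret and constraint violation, first for accurate gradients and then for noisy ones.

Their analysis follows a pattern from online optimization with long-term constraints. For a single agent, Mahdavi, Jin and Yang \cite{MJY} damp the multiplier, compare it with an arbitrary fixed multiplier, and finally optimize over that comparator to extract the violation. For networks, this method is combined with consensus estimates by Yi, Li, Xie and Johansson \cite{YLXJ} and by Sharma et al.\ \cite{SKSBV}. In \cite{XLWZ}, the accurate gradient case takes six lemmas, which include a quoted mixing theorem, five disagreement estimates, and separate primal and dual inequalities. The stochastic case takes three more.

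A second line of work views an undamped multiplier as a queue. The violation is bounded by the length of the queue, which is controlled through a Slater-type condition \cite{NY,CLG}. A network average of multipliers is telescoped in this way in \cite{PLZBL}, for an algorithm with a bounded dual domain. Also related is \cite{YL}, where the multiplier is proportional to the current violation and the sum of the squared violations is bounded.

In this paper, the queue viewpoint is applied to the damped multipliers of \cite{XLWZ}, for which no Slater condition is available. The proof becomes simpler in three ways.

1) No free multiplier is introduced. The damping produces a negative quadratic term, which \cite{XLWZ} uses to absorb a cross term with the free multiplier. We compare with the zero multiplier only and keep this term. It bounds the sum of the squared multipliers, and that is all the queue argument needs.

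2) There is no separate dual analysis. The two updates form one mirror step in a product space, where the coupling terms combine by convexity. All network errors are measured by the diameter of the joint states, whose contraction is proved directly.

3) The three resulting lemmas hold path by path with arbitrary gradient errors. The stochastic theorem therefore needs one concentration estimate instead of four, and no second consensus analysis.

The individual tools are classical. Mirror steps in a product space appear in \cite{NJLS}, and the three-point inequality in \cite{BT}. The Bregman function is handled under averaging and a moving comparator as in \cite{SJ}. Contraction of the diameter is the usual argument for products of stochastic matrices \cite{H,NO}, and gradient steps are treated as perturbations of averaging as in \cite{NO,MC}. The exponential moment argument is adapted from \cite{LNS}. Our contribution is to combine these tools so that the steps above disappear. No result of these papers is used without proof.

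Section \ref{s2} states the problem. Sections \ref{s3} and \ref{s4} treat accurate and stochastic gradients. Section \ref{s5} shows that an initialization term must be added to the regret bound of \cite{XLWZ} in one case, and Section \ref{s6} concludes. The proofs are in the Appendix.

\medskip
\noindent\emph{\textbf{Notations}}. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $1_h$ for the all-ones vector in $\mathbb R^h$. Vector inequalities and the positive part $[\cdot]_+$ are taken coordinatewise. The gradient of a bifunction in its second argument is $\nabla_2f$. The horizon is an integer $T\ge1$. The letter $C$ denotes a positive constant that may change from line to line. It depends only on $n$, $h$, the constants in the assumptions and the step size exponents $a,b$.

\section{Problem formulation}\label{s2}

\subsection{Basic graph theory}

The agents form the set $\mathcal V=\{1,\dots,n\}$. At time $t=0,1,\dots$ they communicate over a digraph $\mathcal G(t)$ with non-negative weight matrix $A(t)=(a_{ij}(t))$. Here $a_{ij}(t)>0$ exactly when there is an edge from $j$ to $i$.

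\begin{assumption}\label{a1}
Each $A(t)$ is doubly stochastic with positive diagonal, and its positive entries are at least $\gamma\in(0,1)$. For some integer $U\ge1$, the union of the graphs $\mathcal G(t)$ over each window $kU\le t<(k+1)U$, $k=0,1,\dots$, is strongly connected.
\end{assumption}

\subsection{Online MEPs with coupled inequality constraints}

At time $t$, agent $i$ picks $x_i(t)\in\Omega\subset\mathbb R^m$. It then learns a bifunction $f_i^t:\Omega\times\Omega\to\mathbb R$ and a constraint function $g_i^t=(g_{i1}^t,\dots,g_{ih}^t)^\top:\Omega\to\mathbb R^h$. Put
\[
f^t=\sum_{i=1}^nf_i^t,\qquad g^t=\sum_{i=1}^ng_i^t,\qquad \mathcal X^t=\{x\in\Omega: g^t(x)\le0\}.
\]
The MEP at time $t$ is to find $x_t^*\in\mathcal X^t$ with $f^t(x_t^*,y)\ge0$ for all $y\in\mathcal X^t$. The assumptions are those of \cite{XLWZ}, and they are required for all $i$, $k$ and $t$.

\begin{assumption}\label{a2}
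(i) The functions $f_i^t(x,\cdot)$ and $g_{ik}^t$ are convex and differentiable.\\
(ii) $\mathcal X^t\ne\emptyset$, and $\Omega$ is convex and compact, with $\|x\|\le\kappa$ on $\Omega$.\\
(iii) $\|\nabla_2f_i^t(x,y)\|\le\kappa_1$, $\|g_i^t(x)\|\le\kappa_2$ and $\|\nabla g_{ik}^t(x)\|\le\kappa_3$ for $x,y\in\Omega$.
\end{assumption}

\begin{assumption}\label{a3}
(i) $f_i^t(x,x)=0$ for $x\in\Omega$.\\
(ii) $|f_i^t(x,z)-f_i^t(y,z)|\le L\|x-y\|$ for $x,y,z\in\Omega$.\\
(iii) $f^t(x,y)+f^t(y,x)<0$ for distinct $x,y\in\mathcal X^t$.
\end{assumption}

The dynamic regret, the constraint violation and the path length of the solutions are
\[
\mathcal R_{i,T}=-\sum_{t=0}^Tf^t(x_i(t),x_t^*),\quad
\mathcal R^g_{i,T}=\Big\|\Big[\sum_{t=0}^Tg^t(x_i(t))\Big]_+\Big\|,\quad
\Theta_T=\sum_{t=0}^T\|x_{t+1}^*-x_t^*\|.
\]
By Assumption \ref{a3}(i) and (ii), each term of the regret is bounded:
\begin{equation}\label{fb}
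|f^t(x_i(t),x_t^*)|=|f^t(x_i(t),x_t^*)-f^t(x_t^*,x_t^*)|\le2nL\kappa .
\end{equation}

\section{Online distributed strategy with accurate gradients}\label{s3}

\subsection{The algorithm as one mirror step}

Let $\phi$ be differentiable and $\mu$-strongly convex, with Bregman function
\[
\mathcal D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\ge\tfrac\mu2\|x-y\|^2 .
\]

\begin{assumption}\label{a4}
For $x,y,z\in\Omega$: (i) $\mathcal D_\phi(x,\cdot)$ is convex; (ii) $\mathcal D_\phi(x,z)-\mathcal D_\phi(y,z)\le\ell\|x-y\|$; (iii) $\mathcal D_\phi(x,y)\le K\|x-y\|^2$.
\end{assumption}

Take non-increasing step sizes $0<\zeta_t\le\eta_t\le1$, and start from $x_i(0)\in\Omega$ and $y_i(0)=0$. The algorithm of \cite{XLWZ} is
\begin{equation}\label{alg}
\left\{\begin{aligned}
z_i(t)&=\textstyle\sum_ja_{ij}(t)x_j(t),\qquad v_i(t)=\sum_ja_{ij}(t)y_j(t),\\
p_i(t)&=\zeta_t\nabla_2f_i^t(x_i(t),x_i(t))+\eta_t\nabla g_i^t(x_i(t))y_i(t)+\xi_i(t),\\
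x_i(t+1)&=\arg\min_{x\in\Omega}\{\mathcal D_\phi(x,z_i(t))+\langle p_i(t),x\rangle\},\\
y_i(t+1)&=[(1-\eta_t)v_i(t)+\eta_tg_i^t(x_i(t))]_+,
\end{aligned}\right.
\end{equation}
where the matrix $\nabla g_i^t$ has columns $\nabla g_{ik}^t$. Accurate gradients correspond to $\xi_i(t)=0$. We carry the error $\xi_i(t)$ so that the lemmas also serve Section \ref{s4}. It enters only through
\[
\epsilon_t=\eta_t+\sum_j\|\xi_j(t)\|,\qquad M_t=\sum_j\langle\xi_j(t),x_t^*-x_j(t)\rangle .
\]
For Theorem \ref{t1}, the reader may set $\epsilon_t=\eta_t$ and $M_t=0$ throughout.

The dual update is the positive part of a convex combination of the $y_j(t)$ and $g_i^t(x_i(t))$. By induction,
\begin{equation}\label{yb}
y_i(t)\ge0,\qquad\|y_i(t)\|\le\kappa_2,\qquad \|v_i(t)\|\le\kappa_2 .
\end{equation}
Now join the primal and dual variables:
\[
w_i(t)=(x_i(t),y_i(t)),\quad \hat w_i(t)=(z_i(t),v_i(t)),\quad
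s_i(t)=\big(p_i(t),\,\eta_t(v_i(t)-g_i^t(x_i(t)))\big).
\]
Then $\|s_i(t)\|\le C\epsilon_t$ by (\ref{yb}) and Assumption \ref{a2}(iii). Let $D$ be the Bregman function of $\psi(x,y)=\phi(x)+\frac12\|y\|^2$, so that $D((x,y),(x',y'))=\mathcal D_\phi(x,x')+\frac12\|y-y'\|^2$. The last two lines of (\ref{alg}) become the single step
\[
w_i(t+1)=\arg\min_{w\in\Omega\times\mathbb R^h_+}\{D(w,\hat w_i(t))+\langle s_i(t),w\rangle\}.
\]
Drop the index $t$ and write $w_i^+=w_i(t+1)$. The optimality condition for this step is $\langle s_i+\nabla\psi(w_i^+)-\nabla\psi(\hat w_i),w-w_i^+\rangle\ge0$ for all $w\in\Omega\times\mathbb R_+^h$. By the definition of $D$, it reads
\begin{equation}\label{three}
D(w,w_i^+)+D(w_i^+,\hat w_i)\le D(w,\hat w_i)+\langle s_i,w-w_i^+\rangle .
\end{equation}
For $w=\hat w_i$, the left side is at least $\min\{\mu,1\}\|w_i^+-\hat w_i\|^2$. Hence
\begin{equation}\label{move}
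\|w_i(t+1)-\hat w_i(t)\|\le C\epsilon_t .
\end{equation}

\subsection{The convergence analysis}

Let $\bar y(t)=\frac1n\sum_jy_j(t)$, and define
\[
\delta_t=\max_{i,j}\|w_i(t)-w_j(t)\|,\qquad
Q_t=\|\bar y(t)\|^2+\delta_t^2,\qquad
V_t=\sum_jD\big((x_t^*,0),w_j(t)\big).
\]
Assumption \ref{a4}(ii) with $y=z$ gives $\mathcal D_\phi\le2\ell\kappa$ on $\Omega\times\Omega$. With (\ref{yb}), this shows that $0\le V_t\le C$ and $\delta_t\le C$.

The first lemma says that the diameter $\delta_t$ contracts, up to the size of the steps.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1} and \ref{a2}, with $B=nU$,
\[
\delta_{t+B}\le(1-\gamma^B)\delta_t+C\sum_{r=t}^{t+B-1}\epsilon_r .
\]
\end{lemma}
\textbf{Proof.} See Appendix A. \QEDA

\medskip
The second lemma is the energy inequality. The decrease of $V_t$ pays for both the regret and $Q_t$.

\begin{lemma}\label{l2}
Under Assumptions \ref{a1}--\ref{a4}, for every $i\in\mathcal V$,
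\[
-\zeta_tf^t(x_i(t),x_t^*)+\eta_tQ_t\le V_t-V_{t+1}+n\ell\|x_{t+1}^*-x_t^*\|+C(\epsilon_t^2+\delta_t^2)+M_t .
\]
\end{lemma}
\textbf{Proof.} See Appendix B. \QEDA

\medskip
The third lemma turns a bound on the sum of the $Q_t$ into a bound on the violation.

\begin{lemma}\label{l3}
Under Assumptions \ref{a1} and \ref{a2}, for every $i\in\mathcal V$,
\[
(\mathcal R^g_{i,T})^2\le C\Big(\eta_T^{-2}+T\sum_{t=0}^TQ_t\Big).
\]
\end{lemma}
\textbf{Proof.} See Appendix C. \QEDA

\medskip
The main theorem follows by summing Lemma \ref{l2} twice, once divided by $\zeta_t$ and once divided by $\eta_t$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a4} hold. Run (\ref{alg}) with $\xi_i(t)=0$, $\zeta_t=(t+1)^{-a}$ and $\eta_t=(t+1)^{-b}$, where $a,b\in(0,1)$ and $b<a<2b$. Then, for every $i\in\mathcal V$,
\begin{align}
\mathcal R_{i,T}&\le C\big(T^{1+a-2b}+T^a(1+\Theta_T)\big),\label{reg}\\
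\mathcal R^g_{i,T}&\le C\sqrt{T^{2+b-a}+T^{1+b}\Theta_T}.\label{vio}
\end{align}
\end{theorem}
\textbf{Proof.} See Appendix D. \QEDA

\begin{remark}\label{r1}
Bound (\ref{vio}) is exactly the violation bound of \cite[Theorem 1]{XLWZ}. The regret bound is printed there as $\mathcal O(T^{1+a-2b}+T^a\Theta_T)$. This follows from (\ref{reg}) whenever $b\le\frac12$, because then $T^a\le T^{1+a-2b}$. It also follows for every $b$, as $T\to\infty$, if the solution moves at least once; the constant then depends on the size of the first move. In the remaining case, $b>\frac12$ and $\Theta_T\equiv0$, the printed bound is false, as Section \ref{s5} shows. The proof in \cite{XLWZ} uses $\sum_{t\le T}\eta_t^2=\mathcal O(T^{1-2b})$, which holds only for $b<\frac12$.
\end{remark}

\begin{remark}
Assumptions \ref{a3}(iii) and \ref{a4}(iii) are never used, and the only property of $x_t^*$ that is needed is $x_t^*\in\mathcal X^t$. The bounds therefore hold for any feasible comparator sequence.
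\end{remark}

\section{Online distributed strategy with stochastic gradients}\label{s4}

\subsection{The algorithm with noisy gradients}

Now agent $i$ uses random estimates $b_i^t$ of $\nabla_2f_i^t(x_i(t),x_i(t))$ and $c_i^t$ of $\nabla g_i^t(x_i(t))$, with errors
\[
e_{i,1}^t=b_i^t-\nabla_2f_i^t(x_i(t),x_i(t)),\qquad e_{i,2}^t=c_i^t-\nabla g_i^t(x_i(t)).
\]
The stochastic algorithm of \cite{XLWZ} has fixed step sizes $\zeta,\eta$ and primal direction $\zeta b_i^t+\eta c_i^ty_i(t)$. It is thus algorithm (\ref{alg}) with
\begin{equation}\label{noise}
\zeta_t=\zeta,\qquad\eta_t=\eta,\qquad\xi_i(t)=\zeta e_{i,1}^t+\eta e_{i,2}^ty_i(t).
\end{equation}
The functions and graphs are not random. Let $\mathcal F_t$ be the $\sigma$-field generated by the initial states and all samples drawn before time $t$. Every $w_i(t)$ is $\mathcal F_t$-measurable.

\begin{assumption}\label{a5}
There are $\sigma_1,\sigma_2>0$ such that, for all $i$, $t$ and $k\in\{1,2\}$,
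\[
\mathbb E[e_{i,k}^t\mid\mathcal F_t]=0,\qquad
\mathbb E\big[\exp(\|e_{i,k}^t\|^2/\sigma_k^2)\mid\mathcal F_t\big]\le\exp(1).
\]
\end{assumption}

\subsection{The convergence analysis}

Lemmas \ref{l1}--\ref{l3} hold on every sample path, so it only remains to control the accumulated noise.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a5} hold. Run (\ref{alg}) with (\ref{noise}), $\zeta=(T+1)^{-a}$ and $\eta=(T+1)^{-b}$, where $a,b\in(0,1)$ and $b<a<2b$. For each $\nu\in(0,1)$, with probability at least $1-\nu$, all $i\in\mathcal V$ satisfy
\begin{align}
\mathcal R_{i,T}&\le C\Big(T^{1+a-2b}+T^a\Theta_T+T^a\ln\frac2\nu\Big),\label{sreg}\\
\mathcal R^g_{i,T}&\le C\sqrt{T^{2+b-a}+T^{1+b}\Theta_T+T^{1+b}\ln\frac1\nu}.\label{svio}
\end{align}
\end{theorem}
\textbf{Proof.} See Appendix E. \QEDA

\begin{remark}\label{r3}
This is \cite[Theorem 2]{XLWZ}, with a constant that is uniform in $\nu$. In (\ref{sreg}), one may replace $\ln\frac2\nu$ by the printed $\ln\frac1\nu$ if $b\le\frac12$, or if $\nu$ stays bounded away from $1$. For $b>\frac12$, the replacement cannot be uniform as $\nu\to1$; see Section \ref{s5}. The errors of different agents need not be independent.
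\end{remark}

\section{An example}\label{s5}

This section proves the negative claims in Remarks \ref{r1} and \ref{r3}. Let $b>\frac12$. Take any network satisfying Assumption \ref{a1}, and let
\[
\Omega=[-1,1],\quad\phi(x)=\tfrac12x^2,\quad f_i^t(x,y)=\beta_tx(y-x),\quad g_i^t\equiv-1,\quad x_i(0)=1,
\]
with $0<\beta_t\le\frac12$. Assumptions \ref{a2}--\ref{a4} hold with absolute constants. In particular, $f^t(x,y)+f^t(y,x)=-n\beta_t(x-y)^2$. The solution is $x_t^*=0$, so $\Theta_T=0$. With accurate gradients, the multipliers stay at zero and
\[
x_i(t)=\prod_{r<t}(1-\zeta_r\beta_r),\qquad\mathcal R_{i,T}=n\sum_{t=0}^T\beta_tx_i(t)^2 .
\]

For the step sizes of Theorem \ref{t1}, choose $\beta_t=\frac12(t+1)^{a-1-\tau}$ with $0<\tau<2b-1$. Then $\sum_r\zeta_r\beta_r<\infty$, so $x_i(t)$ decreases to a limit $x_\infty>0$. Hence
\[
\mathcal R_{i,T}\ge\tfrac n2x_\infty^2(T+1)^{a-\tau}.
\]
Since $a-\tau>1+a-2b$, the regret is not $\mathcal O(T^{1+a-2b}+T^a\Theta_T)$. Moreover, $\tau$ can be arbitrarily small, so the added term $T^a$ in (\ref{reg}) cannot be replaced by a smaller power of $T$.

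For the step sizes of Theorem \ref{t2}, take zero noise and $\beta_t=\frac12(T+1)^{a-1}$. Then $x_i(t)\ge\frac12$ for $t\le T$, and $\mathcal R_{i,T}\ge\frac n8T^a$ with probability one. Thus the coefficient of $T^a$ in (\ref{sreg}) cannot tend to zero as $\nu\to1$.

\section{Conclusions}\label{s6}

The regret and violation bounds of \cite{XLWZ} follow from a contraction of the diameter, one energy inequality and the dual recursion. Keeping the damping term removes the need for a free multiplier, and working path by path makes the stochastic case a short addition. The regret bound is obtained in its printed form except in a case where that form fails, and there the corrected bound has the best possible exponent.

\section{Appendix}

\noindent\emph{A. Proof of Lemma \ref{l1}}

\smallskip
Let $P=A(t+B-1)\cdots A(t)$, and follow the support of the first column as the factors are applied one at a time. The support starts as $\{1\}$ and never shrinks, because the diagonals are positive. Until it equals $\mathcal V$, it grows during each window of Assumption \ref{a1}, because some edge of that window leaves it. The $nU$ times $t,\dots,t+B-1$ contain at least $n-1$ full windows. So every $P_{i1}$ is positive, and hence at least $\gamma^B$. Since the rows of $P$ sum to one,
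\[
\sum_jP_{ij}w_j(t)=\gamma^Bw_1(t)+(1-\gamma^B)u_i,
\]
where $u_i$ lies in the convex hull of the $w_j(t)$. These $n$ points therefore have diameter at most $(1-\gamma^B)\delta_t$. By (\ref{move}), step $r$ adds an error of norm at most $C\epsilon_r$ to each average, and later averaging does not increase the largest error. Thus $\|w_i(t+B)-\sum_jP_{ij}w_j(t)\|\le C\sum_{r=t}^{t+B-1}\epsilon_r$, and the lemma follows. \QEDA

\bigskip
\noindent\emph{B. Proof of Lemma \ref{l2}}

\smallskip
Drop the index $t$ where possible, and let $w^*=(x_t^*,0)$. Since $D(w^*,\cdot)$ is convex and $A(t)$ is doubly stochastic, $\sum_jD(w^*,\hat w_j)\le V_t$. By Assumption \ref{a4}(ii), $V_{t+1}\le\sum_jD(w^*,w_j^+)+n\ell\|x_{t+1}^*-x_t^*\|$. By (\ref{move}), $\|w_j-w_j^+\|\le\delta+C\epsilon$. So summing (\ref{three}) over the agents, with $w=w^*$, gives
\begin{equation}\label{drift}
V_{t+1}-V_t\le\sum_j\langle s_j,w^*-w_j\rangle+n\ell\|x_{t+1}^*-x_t^*\|+C\epsilon(\epsilon+\delta).
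\end{equation}
By the definition of $s_j$,
\begin{align*}
&\langle s_j,w^*-w_j\rangle-\langle\xi_j,x^*-x_j\rangle\\
&\qquad=\zeta\langle\nabla_2f_j(x_j,x_j),x^*-x_j\rangle
+\eta\langle y_j,\,g_j(x_j)+\nabla g_j(x_j)^\top(x^*-x_j)-v_j\rangle\\
&\qquad\le\zeta f_j(x_j,x^*)+\eta\langle y_j,\,g_j(x^*)-v_j\rangle\\
&\qquad\le\zeta f_j(x_i,x^*)+\eta\langle\bar y,\,g_j(x^*)-v_j\rangle+(L+2\kappa_2)\eta\delta .
\end{align*}
The first inequality uses convexity, $f_j(x_j,x_j)=0$ and $y_j\ge0$. The second uses $\|x_j-x_i\|\le\delta$, $\|y_j-\bar y\|\le\delta$ and $\zeta\le\eta$. Now sum over $j$. Since $\bar y\ge0$, $\sum_jg_j(x^*)\le0$ and $\sum_jv_j=n\bar y$,
\[
\sum_j\langle s_j,w^*-w_j\rangle\le M_t+\zeta f(x_i,x^*)-n\eta\|\bar y\|^2+C\eta\delta .
\]
Insert this in (\ref{drift}). The lemma follows from $\eta Q_t\le n\eta\|\bar y\|^2+\delta^2$ and $\eta\delta\le\epsilon\delta\le\epsilon^2+\delta^2$. \QEDA

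\bigskip
\noindent\emph{C. Proof of Lemma \ref{l3}}

\smallskip
If $0\le c_t\le c$ and $\alpha_t>0$ is non-increasing, summation by parts gives
\begin{equation}\label{abel}
\sum_{t=0}^T\frac{c_t-c_{t+1}}{\alpha_t}
=\frac{c_0}{\alpha_0}+\sum_{t=1}^Tc_t\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)-\frac{c_{T+1}}{\alpha_T}
\in\Big[-\frac c{\alpha_T},\frac c{\alpha_T}\Big].
\end{equation}
Average the dual update over the agents and use $[u]_+\ge u$:
\[
\bar y(t+1)\ge(1-\eta_t)\bar y(t)+\frac{\eta_t}n\sum_jg_j^t(x_j(t)).
\]
Each $g_{jk}^t$ is $\kappa_3$-Lipschitz, so
\[
\frac1ng^t(x_i(t))\le\frac{\bar y(t+1)-\bar y(t)}{\eta_t}+\bar y(t)+\kappa_3\delta_t1_h .
\]
Sum over $t$ and apply (\ref{abel}) to the coordinates of $\bar y(t)$, which lie in $[0,\kappa_2]$. This shows that every coordinate of $\sum_{t=0}^Tg^t(x_i(t))$ is at most $C(\eta_T^{-1}+\sum_{t=0}^T\sqrt{Q_t})$. The Cauchy--Schwarz inequality completes the proof. \QEDA

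\bigskip
\noindent\emph{D. Proof of Theorem \ref{t1}}

\smallskip
Here $\epsilon_t=\eta_t$ and $M_t=0$. For $t\ge t_0=B\gamma^{-B}$ we have $\eta_t/\eta_{t+B}\le1+B/(t+1)\le1+\gamma^B$. For these $t$, Lemma \ref{l1} gives
\[
\frac{\delta_{t+B}}{\eta_{t+B}}\le(1-\gamma^{2B})\frac{\delta_t}{\eta_t}+C .
\]
For $t<t_0+B$, the ratio $\delta_t/\eta_t$ is bounded because $\delta_t\le C$. By induction, $\delta_t\le C\eta_t$ for all $t$.

Let $(\alpha_t)$ be either of the two step size sequences. Divide Lemma \ref{l2} by $\alpha_t$, sum over $t$, and apply (\ref{abel}) to $V_t$:
\[
\sum_{t=0}^T\frac{-\zeta_tf^t(x_i(t),x_t^*)+\eta_tQ_t}{\alpha_t}
\le C\,\frac{1+\Theta_T}{\alpha_T}+C\sum_{t=0}^T\frac{\eta_t^2}{\alpha_t}.
\]
The choice $\alpha_t=\zeta_t$ gives (\ref{reg}), since $Q_t\ge0$ and $a-2b>-1$. The choice $\alpha_t=\eta_t$, together with (\ref{fb}), gives
\begin{equation}\label{qsum}
\sum_{t=0}^TQ_t\le C\big(T^b(1+\Theta_T)+T^{1-b}+T^{1+b-a}\big)\le C\big(T^{1+b-a}+T^b\Theta_T\big),
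\end{equation}
where the last step uses $a<1$ and $a<2b$. Finally, $\eta_T^{-2}\le CT^{2+b-a}$ because $a+b<2$. So Lemma \ref{l3} yields (\ref{vio}). \QEDA

\bigskip
\noindent\emph{E. Proof of Theorem \ref{t2}}

\smallskip
Put $\sigma=n(\sigma_1+\kappa_2\sigma_2)$ and $N_t=\sigma^{-1}\sum_j(\|e_{j,1}^t\|+\kappa_2\|e_{j,2}^t\|)$. Then $N_t$ is a convex combination of the numbers $\|e_{j,k}^t\|/\sigma_k$. Since $r\mapsto\exp(r^2)$ is convex, $\mathbb E[\exp(N_t^2)\mid\mathcal F_t]\le\exp(1)$. By (\ref{yb}), (\ref{noise}) and Assumption \ref{a5},
\[
\epsilon_t\le\eta(1+\sigma N_t),\qquad|M_t|\le2\kappa\sigma\eta N_t,\qquad\mathbb E[M_t\mid\mathcal F_t]=0 .
\]

Let $\Delta=(\sum_{t=0}^T\delta_t^2)^{1/2}$. Bound $\delta_t$ by $C$ for $t<B$, and by Lemma \ref{l1} for $t\ge B$. The triangle inequality in $\mathbb R^{T+1}$ then gives
\[
\Delta\le C+(1-\gamma^B)\Delta+C\Big(\sum_{t=0}^T\epsilon_t^2\Big)^{1/2},
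\qquad\text{so}\qquad\Delta^2\le C\Big(1+\sum_{t=0}^T\epsilon_t^2\Big).
\]
Summing Lemma \ref{l2} over $t$, we obtain a constant $C_0$ such that, for all $i$ and on every sample path,
\begin{equation}\label{path}
\zeta\mathcal R_{i,T}+\eta\sum_{t=0}^TQ_t\le C(1+\Theta_T+T\eta^2)+\sum_{t=0}^TS_t,
\qquad S_t=M_t+C_0\eta^2N_t^2 .
\end{equation}

Set $\Lambda=4\max\{\kappa\sigma,C_0\}$, $u=M_t/\Lambda$ and $r=\eta N_t/2$. Then $|u|\le r$ and $S_t/\Lambda\le u+r^2$. We use the inequality $e^x\le x+e^{x^2}$, which is clear for $x\ge1$ and follows from $e^x\le1+x+x^2$ for $x\le1$. It gives
\[
\exp(S_t/\Lambda)\le\tfrac12\big(e^{2u}+e^{2r^2}\big)\le u+e^{4r^2}=M_t/\Lambda+\exp(\eta^2N_t^2).
\]
As $\eta\le1$, Jensen's inequality yields $\mathbb E[\exp(S_t/\Lambda)\mid\mathcal F_t]\le\exp(\eta^2)$. Each $S_t$ is $\mathcal F_{t+1}$-measurable, so successive conditioning gives $\mathbb E\exp(\sum_{t=0}^TS_t/\Lambda)\le\exp((T+1)\eta^2)$. By Markov's inequality, with probability at least $1-\nu$,
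\[
\sum_{t=0}^TS_t\le\Lambda\Big((T+1)\eta^2+\ln\frac1\nu\Big).
\]
On this event, dividing (\ref{path}) by $\zeta$ gives (\ref{sreg}). Dividing it by $\eta$ and using (\ref{fb}) gives (\ref{qsum}), with $\Theta_T+\ln\frac1\nu$ in place of $\Theta_T$. Since $\eta^{-2}\le CT^{2+b-a}$, Lemma \ref{l3} yields (\ref{svio}). \QEDA

\end{document}
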